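# Polynomial-Time Denoising in Non-linear Latent Factor Models: Rates Beyond Principal Components and Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a polynomial-time estimator of the common component in a non-linear factor model with unobserved factors. There are $n$ observations of $J\le n$ outputs, each a $\beta$-Hölder function of $d$ latent variables. Up to an arbitrarily small power of $n$, the mean squared error is at most $N^{-2\beta/(2\beta+d)}+1/J$, where $N=\min\{\sqrt{nJ},\,Jn^{1/4}\}$. The known rates correspond to $N=J$ for principal components and to $N=n$ with unlimited computation. We assume neither injectivity nor factor strength. For $\beta\ge d/2$ we prove a matching lower bound, for all $n\ge J$, against polynomials of polylogarithmic degree.

## 1 Introduction

Large panels of asset returns, ratings or gene expressions are often modeled as noisy functions of a few hidden variables. Recovering the noiseless panel is a basic task of unsupervised learning. When the functions are linear, principal components solve it. When they are non-linear, a low-dimensional surface can spread over many weak linear directions, which is a main motivation for autoencoders. Shen and Xiu (2024) give guarantees for autoencoders fitted by global least squares, a non-convex problem. Mendes et al. (2026) exhibit a solvable model in which autoencoders find structure that principal components miss. It has remained open how much of the advantage of non-linear methods is available in polynomial time under smoothness alone.

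Write $\omega=2\beta/(2\beta+d)$ and ignore logarithms. The minimax error per entry is $n^{-\omega}+1/J$. Spectral methods give $J^{-\omega}$; see Chatterjee (2015), Xu (2018) and Agarwal et al. (2021). For $\beta\le1$, neighborhood averaging in the manner of Zhang et al. (2017) and Li et al. (2020) gives $n^{-\omega}+J^{-1/2}$. Bonhomme et al. (2022) and Feng (2023) analyze grouping and local principal components, but require observable distances to be informative about latent distances. This excludes surfaces that fold back close to themselves.

Our first contribution is an estimator that needs no such condition. Its rate is governed by the effective sample size $\min\{\sqrt{nJ},Jn^{1/4}\}$. It improves on the spectral rate by a power of $J$ whenever $n\ge J^{1+c}$ with $c>0$, and it is accurate uniformly over observations.

Our second contribution is the tool behind this estimator, which thresholds covariance matrices of tensor powers of residuals. Nested projections of tensor powers are due to Liu and Li (2022), who cluster separated mixtures from polynomially many samples. Our extraction step is related to the contraction and conditioning arguments of Diakonikolas and Kane (2020) and Barak et al. (2014). Here there is no separation, the signal varies continuously, and we need the exact exponent of the sample size.

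Our third contribution is a lower bound in the low-degree framework of Schramm and Wein (2022). Luo and Gao (2024) apply this framework to graphons, which are square and smooth in both indices. Our two hard instances build on work on clustering. Even et al. (2025) obtain the spectral threshold by conditioning cumulants, a technique that we use. The use of orthonormal centers, and the discovery of a slower threshold in large samples, are due to Carpentier and Verzelen (2026). We prove the versions needed for Hölder functions directly.

As an illustration, the table reports the errors for Lipschitz functions of two factors.

| | $n=J$ | $n=J^{3/2}$ | $n=J^2$ | $n=J^3$ | $n=J^4$ |
|---|---|---|---|---|---|
| Spectral or neighborhood bound | $J^{-1/2}$ | $J^{-1/2}$ | $J^{-1/2}$ | $J^{-1/2}$ | $J^{-1/2}$ |
| Our upper and low-degree lower bounds | $J^{-1/2}$ | $J^{-5/8}$ | $J^{-3/4}$ | $J^{-7/8}$ | $J^{-1}$ |
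| Minimax | $J^{-1/2}$ | $J^{-3/4}$ | $J^{-1}$ | $J^{-1}$ | $J^{-1}$ |

Section 2 sets out the model. Section 3 develops the thresholding method, and Section 4 uses it to estimate the common component. Section 5 states the lower bound and Section 6 concludes. All proofs are in the Appendix.

## 2 Non-linear Latent Factor Models

### 2.1 The Model

We observe only the vectors
$$Y_i=\theta_i+u_i\in\mathbb R^J,\qquad \theta_i=f(X_i),\qquad i=1,\dots,n,$$
where $f=(f_1,\dots,f_J)'$ is unknown. We take $2\le J\le n$, since for $J\ge n$ the spectral rate $n^{-\omega}$ is already minimax.

**Assumption 1.** The factors $X_i$ are iid on $[0,1]^d$ with an unknown density bounded below by $c_0\in(0,1]$. The errors $u_i$ are iid $\mathcal N(0,I_J)$ and independent of the factors.

**Assumption 2.** Let $\beta_0$ be the largest integer strictly below $\beta$. For each $j$, the partial derivatives of $f_j$ of orders $0,\dots,\beta_0$ are bounded by one. Those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant one.

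The parameters $\beta,d,c_0$ are fixed and known. The constants $c,C>0$ do not depend on $n$ or $J$ and may change between lines. All statements are for sufficiently large $n$. We write $P_V$ for the orthogonal projection onto $V$. Running time counts arithmetic operations, Gaussian draws and symmetric eigendecompositions.

The risk of an estimator is
$$\mathcal R(\hat\theta)=\sup E\Big[\frac1{nJ}\sum_{i=1}^n\|\hat\theta_i-\theta_i\|^2\Big],$$
with the supremum taken over Assumptions 1–2. The following benchmark is standard.

**Lemma 1.** $c\,(n^{-\omega}+J^{-1})\le\inf_{\hat\theta}\mathcal R(\hat\theta)\le C\,(n^{-\omega}+J^{-1}\log n)$.

Our rates are expressed through $N_n:=\min\{\sqrt{nJ},Jn^{1/4}\}$ and
$$\psi_{n1}:=N_n^{-\omega}+J^{-1},\qquad \psi_{n2}:=n^{-\omega}+J^{-1/2},\qquad \psi_n:=\min(\psi_{n1},\psi_{n2}).$$

### 2.2 Independent Copies

We use Gaussian noise splitting, as in Nemirovski (2000). Draw iid standard Gaussian vectors $g_{i1},\dots,g_{iL}$, with average $\bar g_i$. Given the factors, the vectors
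$$Y_i+\sqrt L\,(g_{il}-\bar g_i),\qquad l=1,\dots,L, \tag{1}$$
are independent $\mathcal N(\theta_i,LI_J)$. Each stage of our procedure uses fresh copies.

## 3 Covariance Thresholding for Tensor Powers of Residuals

Let $x_j,\tilde x_j$, for at most $n$ indices $j$, be independent random vectors in a Euclidean space $\mathcal E$, with $Ex_j=E\tilde x_j=a_j$. Put
$$\hat\Sigma=\tfrac12\sum_j(x_j\tilde x_j'+\tilde x_jx_j').$$
Let $\mathrm{Th}(\lambda)\subset\mathcal E$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue above $\lambda$.

**Lemma 2.** Fix $m$. Suppose that $\dim\mathcal E\le n^m$, that $\|a_j\|\le1$, and that $x_j,\tilde x_j$ are polynomials of degree at most $m$ in Gaussian variables. Suppose that $\operatorname{tr}\operatorname{Cov}(x_j)\le A$ and $\sum_j\operatorname{Cov}(x_j)\preceq BI$, and likewise for $\tilde x_j$, where $A\ge1$. Let
$$\tau\ge(\log n)^{m+2}(A+\sqrt{AB}). \tag{2}$$
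With probability at least $1-n^{-10}$, for every $\lambda\ge\tau$:

(i) $\dim\mathrm{Th}(\lambda)\le3n/\lambda$;

(ii) $\sum_j\langle x,a_j\rangle^2\le3\lambda$ for every unit $x\in\mathcal E$ orthogonal to $\mathrm{Th}(\lambda)$.

We apply this lemma to an auxiliary problem. Fix an integer $m\ge3$ and $\eta\in(0,1/2)$, and set $\gamma=\eta^{2m}/(8m^2)$. There are at most $n$ unknown deterministic vectors $v_i$ in the unit ball of $\mathbb R^J$. They will be rescaled residuals.

A *copy* of $v_i$ is $v_i$ plus independent centered Gaussian noise with covariance at most $sI$, where $s=1/q$. Given $k\ge1$, call $i$ *dense* if at least $n/k$ indices $j$ satisfy $\|v_j-v_i\|\le\gamma$. For each dense $i$ we seek a subspace $U_i$ of dimension $O(q)$ that nearly contains $v_i$.

**Procedure 1.** If $q\ge J$, return $U_i=\mathbb R^J$. Otherwise set $\tau=\gamma^2n/k$ and $\alpha=n^{-1/m}/\log n$, and take three steps.

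1. *Strong directions.* Form $\hat\Sigma$ from two copies of each $v_j$, and let $V_1=\mathrm{Th}(\tau)$. If $\tau\ge ns$, return $U_i=V_1$. Otherwise let $U_0=\mathrm{Th}(ns)\subset V_1$ and $w_j=(I-P_{U_0})v_j$. Projecting a copy of $v_j$ gives a copy of $w_j$.

2. *Tensor powers.* For $t=2,\dots,m$, let $\mathcal E_t=V_{t-1}\otimes V_1$. Let $x_j$ be the projection onto $\mathcal E_t$ of the tensor product of $t$ fresh copies of $w_j$. Form $\tilde x_j$ in the same way, and set $V_t=\mathrm{Th}(\tau)$.

3. *Extraction.* Let $(T_l)$ be an orthonormal basis of $V_m$. For each $i$, start from $U=U_0$ and repeat the following $\lceil1/\alpha\rceil$ times. Put $Q=I-P_U$, and apply $Q$ to $m$ fresh copies of $v_i$ to obtain $z_1,\dots,z_m$. For $t=0,\dots,m-1$, define $M_t\succeq0$ by contracting the first $t+1$ modes:
$$x'M_tx=\sum_l\|T_l(z_1,\dots,z_t,x,\cdot,\dots,\cdot)\|^2.$$
Then add to $U$ all eigenvectors of $QM_tQ$ with eigenvalue above $\alpha\operatorname{tr}M_t$, for every $t$. The final $U$ is $U_i$.

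Any output of dimension above $4q$ is replaced by $\{0\}$. For rough functions a simpler rule can be better.

**Procedure 2.** Using two copies $y_j,\tilde y_j$ of each vector, let
$$\mathcal J_i=\{j:\langle y_i-y_j,\tilde y_i-\tilde y_j\rangle\le\eta^2/9\}.$$
Let $U_i$ be spanned by the average of a third copy over $\mathcal J_i$.

**Theorem 1.** Suppose that either

(i) $q\ge n^{3/m}(1+kJ/N_n)$ and Procedure 1 is used, or

(ii) $q\ge n^{3/m}(\sqrt J+kJ/n)$ and Procedure 2 is used.

Then the procedure runs in time $n^{O(m)}$, uses at most $n^{2/m}$ copies of each vector, and returns subspaces of dimension at most $4q$. With probability at least $1-n^{-8}$, $\operatorname{dist}(v_i,U_i)\le\eta$ for every dense $i$.

Remarks on Theorem 1.

1. The vectors that are not dense are arbitrary, and they may form the majority.
2. The two terms in $N_n$ have different sources. Step 1 needs $q\gg k\sqrt{J/n}$. Step 2 needs $q\gg k/n^{1/4}$, and removing $U_0$ makes this one condition sufficient at every tensor order.

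## 4 Estimator for the Common Component

### 4.1 Residual Iteration

Let $p=\binom{\beta_0+d}{d}$ and $\eta=1/(4(2p+3))$. If $\psi_{n1}\le\psi_{n2}$, use Procedure 1 and put $N=N_n$. Otherwise use Procedure 2 and put $N=n$. Set
$$H=\lceil N^{1/(2\beta+d)}\rceil,\qquad k=2(HM)^d/c_0,\qquad L=\lceil n^{3/m}\rceil,$$
where $M$ is a large integer constant. Let $q$ equal the corresponding bound in Theorem 1. With $C_1$ a large constant, put
$$R_n=C_1\big(\sqrt J\,H^{-\beta}+\sqrt{Lq\log n}\big).$$

Generate $L$ copies by (1). Start from $\hat\theta_i=0$ and $\Delta=\sqrt J$. While $\Delta\ge R_n$, perform the following round.

1. For every $p$-tuple of indices, let $S$ be the span of the corresponding current estimates, and let $I_S=\{i:\operatorname{dist}(\hat\theta_i,S)\le(2p+2)\Delta\}$.
2. Run the chosen procedure on the residuals
$$v_i=\frac{(I-P_S)\theta_i}{(2p+3)\Delta},\qquad i\in I_S. \tag{3}$$
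Their copies come from applying the same linear map to (1). Different $S$ share the copies of the current round. Call the outputs $U_{i,S}$.
3. Take one more copy of $\theta_i$. Replace $\hat\theta_i$ by the point closest to it in $\bigcup_{S:\,i\in I_S}(S+U_{i,S})$. Halve $\Delta$.

At the end, clip all entries to $[-1,1]$.

### 4.2 Main Theorem

**Theorem 2.** Fix $\delta>0$ and an integer $m\ge\max(3,7/\delta)$. Under Assumptions 1–2, the estimator runs in time $n^{O(m+p)}$ and satisfies:

(i) with probability at least $1-n^{-2}$, $\ \max_iJ^{-1}\|\hat\theta_i-\theta_i\|^2\le Cn^\delta\psi_n$;

(ii) $\mathcal R(\hat\theta)\le Cn^\delta\psi_n$.

Remarks on Theorem 2.

1. The factors are never estimated, and they need not be identified.
2. Uniformity over $i$ is also what makes the induction work. A few unusually large residuals could dominate the high tensor powers. Step 3 prevents this by halving the error bound for every observation at once.

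## 5 Lower Bound for Low-Degree Estimators

An estimator has *degree* $D$ if each of its entries is a polynomial of degree at most $D$ in the data. Polynomials of polylogarithmic degree are a standard proxy for spectral, moment and message passing methods.

**Theorem 3.** Suppose that $\beta\ge d/2$, or that $n\le J^{\max(2,\,8\beta/d)}$. For $1\le D\le n$, every estimator of degree $D$ satisfies
$$\mathcal R(\hat\theta)\ge\frac{c\,\psi_n}{(D+1)^C\log n},$$
where $c$ and $C$ do not depend on $D$.

Remarks on Theorem 3.

1. Let $\beta\ge d/2$ and $n=J^a$ with $a\ge1$ fixed. Theorems 2 and 3 both give the rate $J^{-e(a)}$, where
$$e(a)=\min\{\omega(1+a)/2,\ \omega(1+a/4),\ 1\}.$$
The minimax exponent is $\min(\omega a,1)$. The two differ exactly when $1<a<\max(1+d/\beta,\,2d/\beta)$.
2. Theorem 3 is unconditional for polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof.
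3. If $\beta<d/2$ and $J^{\max(2,8\beta/d)}<n<J^{2d/\beta}$, Theorem 2 holds but we have no matching lower bound. For larger $n$, $\psi_n\asymp1/J$ and Lemma 1 applies.

## 6 Conclusions

Smoothness alone allows a polynomial-time estimator to improve on the spectral rate in non-linear latent factor models. The effective sample size is $\sqrt{nJ}$ up to $n=J^2$, and $Jn^{1/4}$ beyond that point. For $\beta\ge d/2$, low-degree estimators cannot improve the resulting exponent. Our construction uses Gaussian errors of known variance, and its running time has a large exponent. Relaxing these features and settling the remaining rough case are open problems.

# Appendix

## A Proofs of the Upper Bounds

We use two standard inequalities. First, Gaussian hypercontractivity states that a vector-valued polynomial $\xi$ of degree at most $m$ satisfies
$$(E\|\xi\|^\ell)^{1/\ell}\le\ell^{m/2}(E\|\xi\|^2)^{1/2},\qquad\ell\ge2. \tag{A.1}$$
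Thus $\|\xi\|\le C(\log n)^{m/2}(E\|\xi\|^2)^{1/2}$, except with probability any prescribed negative power of $n$.

Second, let $W_j$ be at most $n$ independent centered matrices of size at most $n^m$. Put $\sigma^2=\max(\|\sum EW_jW_j'\|,\|\sum EW_j'W_j\|)$ and $\ell=\lceil C\log n\rceil$. With probability at least $1-n^{-11}$,
$$\Big\|\sum_jW_j\Big\|\le C\sqrt\ell\,\sigma+C\ell\max_j(E\|W_j\|^\ell)^{1/\ell}. \tag{A.2}$$
This is Theorem A.1 of Chen et al. (2012), after symmetrization, Hermitian dilation and Markov's inequality.

**Proof of Lemma 2.** Let $\Sigma=\sum_ja_ja_j'$, $\xi_j=x_j-a_j$ and $\tilde\xi_j=\tilde x_j-a_j$. For $W_j=\xi_j\tilde\xi_j'$ we have $\sigma^2\le AB$. By (A.1), (A.2) and (2),
$$\Big\|\sum_j\xi_j\tilde\xi_j'\Big\|\le C\sqrt{\ell AB}+C\ell^{m+1}A=o(\tau).$$

Next put $b_j=(\Sigma+\tau I)^{-1/2}a_j$, so that $\sum b_jb_j'\preceq I$ and $\|b_j\|^2\le1/\tau$. For $W_j=b_j\xi_j'$ we have $\sigma^2\le A+B/\tau$. Since $B\le AB$, condition (2) gives
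$$\Big\|\sum_jb_j\xi_j'\Big\|^2\le C\ell(A+B/\tau)+C\ell^{m+2}A/\tau=o(\tau).$$
Hence $|x'(\sum a_j\xi_j')x|\le o(\sqrt\tau)\,(x'\Sigma x+\tau)^{1/2}$ for all unit $x$. The same holds for $\tilde\xi_j$. Adding the three terms,
$$|x'(\hat\Sigma-\Sigma)x|\le\tfrac12(x'\Sigma x+\tau).$$

For unit $x\in\mathrm{Th}(\lambda)$ this gives $x'\Sigma x\ge\lambda/3$, and (i) follows from $\operatorname{tr}\Sigma\le n$. For unit $x\perp\mathrm{Th}(\lambda)$ it gives $x'\Sigma x\le2\lambda+\tau\le3\lambda$. **Q.E.D.**

**Proof of Theorem 1.** The bounds on time and copies follow from the descriptions. At each stage we condition on the copies already used.

(i) We may assume $sJ\ge1$. Put $r=3n/\tau=3k/\gamma^2$. The hypothesis implies
$$s\le n^{-3/m}\min\Big\{1,\ \frac{\sqrt{n/J}}{k},\ \frac{n^{1/4}}k\Big\}. \tag{A.3}$$

**Step 1.** Apply Lemma 2 with $A=sJ$ and $B=ns$. By (A.3),
$$A+\sqrt{AB}\le2s\sqrt{nJ}\le2n^{-3/m}\,n/k,$$
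so (2) holds. In particular $\tau\ge1$ and $\dim V_1\le r\le3n$.

Let $i$ be dense and let $x\perp V_1$ be a unit vector. By Lemma 2(ii), one of the at least $n/k$ neighbors $j$ of $i$ satisfies $|\langle x,v_j\rangle|\le\sqrt3\gamma$. Therefore
$$\operatorname{dist}(v_i,V_1)\le3\gamma\le\eta.$$
If $\tau\ge ns$, then $r\le3q$ and we are done. Otherwise $sr>3$, and Lemma 2 with $\lambda=ns$ gives
$$\dim U_0\le3q,\qquad\sum_jw_jw_j'\preceq3nsI. \tag{A.4}$$

**Step 2a.** We show by induction that Lemma 2 applies at each order $t\ge2$, so that $\dim V_t\le r$.

The covariance of a tensor product of $t$ copies of $w_j$ is a sum of $2^t-1$ tensor products of matrices. Each factor is either $w_jw_j'$ or a noise covariance, and at least one is a noise covariance. This covariance is therefore at most $2^tsI$. Since $P_{\mathcal E_t}=P_{V_{t-1}}\otimes P_{V_1}$ and the copies are independent,
$$E\|x_j\|^2\le(1+2^msr)(1+s\min(r,J))\le Cs^2r\min(r,J)=:A.$$

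Now sum the covariances over $j$. A term with two or more noise factors contributes at most $ns^2I$. A term with exactly one noise factor contains a factor $w_jw_j'$. Bounding its other signal factors by $I$ and using (A.4), it contributes at most $3ns^2I$. So we can take $B=Cns^2$. By (A.3),
$$A+\sqrt{AB}\le C(s^2kJ+s^2k\sqrt n)\le Cn^{-6/m}\,n/k,$$
which verifies (2).

**Step 2b.** Fix a dense $i$, and let $e_t=\operatorname{dist}(w_i^{\otimes t},V_t)$. As $U_0\subset V_1$, we have $e_1\le3\gamma$. The distance from $w_i^{\otimes t}$ to $\mathcal E_t$ is at most $e_{t-1}+e_1$.

Each neighbor $j$ satisfies $\|w_j^{\otimes t}-w_i^{\otimes t}\|\le t\gamma$. As in Step 1, every unit $x\in\mathcal E_t$ orthogonal to $V_t$ therefore satisfies $|\langle x,w_i^{\otimes t}\rangle|\le(t+2)\gamma$. Thus $e_t\le e_{t-1}+(t+5)\gamma$, and
$$e_m\le4m^2\gamma=\eta^{2m}/2. \tag{A.5}$$

**Step 3.** Consider an extraction iteration for a dense $i$. Let $z=Qv_i$, and suppose that $\|z\|>\eta$. Put $W=P_{V_m}w_i^{\otimes m}$, so $\|W\|\le1$. Since $U\supset U_0$, we have $\langle w_i,z\rangle=\|z\|^2$. By (A.5),
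$$\langle W,z^{\otimes m}\rangle\ge\|z\|^{2m}-e_m\ge\eta^{2m}/2.$$
The variable $\langle W,z_1\otimes\dots\otimes z_m\rangle$ has this mean and variance at most $2^ms$. By (A.1), with failure probability at most $n^{-10}$,
$$h_m:=\|P_{V_m}(z_1\otimes\dots\otimes z_m)\|^2\ge\eta^{4m}/16.$$

For $t<m$ let $h_t=\operatorname{tr}M_t$. By definition,
$$h_0=\dim V_m\le3n,\qquad h_{t+1}=z_{t+1}'M_tz_{t+1}.$$
All $h_t$ are positive because $h_m$ is. The product of the successive ratios is at least $c/n$, so some $t$ satisfies $h_{t+1}\ge cn^{-1/m}h_t$.

The noise $g=z_{t+1}-z$ is independent of $M_t$. By (A.1), $g'M_tg\le Cs(\log n)h_t$ for all $t$, with failure probability at most $mn^{-10}$. For the index $t$ just found,
$$z'M_tz\ge\tfrac12h_{t+1}-g'M_tg\ge2\alpha h_t.$$
The matrix $QM_tQ/h_t$ has eigenvalues in $[0,1]$. If $P$ projects onto its eigenvectors with eigenvalue above $\alpha$, then
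$$2\alpha\le z'QM_tQz/h_t\le\|Pz\|^2+\alpha.$$
So the iteration lowers $\|z\|^2$ by at least $\alpha$. Initially $\|z\|\le1$, hence $\|z\|\le\eta$ after $\lceil1/\alpha\rceil$ iterations.

Each iteration adds at most $m/\alpha$ directions. The final dimension is at most $3q+2m/\alpha^2\le4q$. A union bound gives total failure probability at most $n^{-8}$.

(ii) The statistic defining $\mathcal J_i$ has mean $\|v_i-v_j\|^2$ and variance at most $C(s+s^2J)\le Cn^{-3/m}$. By (A.1), all these statistics are within $o(1)$ of their means. Hence $\mathcal J_i$ contains every $j$ with $\|v_j-v_i\|\le\gamma$, and only indices with $\|v_j-v_i\|\le\eta/2$. For dense $i$, the noise in the average has squared norm at most $CsJ(k/n)\log n=o(1)$. These events hold with the stated probability. **Q.E.D.**

**Proof of Theorem 2.**

**Step 1.** Divide $[0,1]^d$ into $H^d$ equal cubes, and each cube into $M^d$ equal subcubes. Since $k\le Cn^{1-\omega}$, Chernoff's inequality shows that every subcube contains at least $n/k$ of the $X_i$, with probability at least $1-n^{-8}$. Condition on such factors.

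On each cube, Taylor's theorem gives an $\mathbb R^J$-valued polynomial $\pi$ of degree at most $\beta_0$ with
$$\|f-\pi\|\le\rho:=C\sqrt J\,H^{-\beta}.$$
Choose $C_1$ so that $R_n\ge\rho/\gamma$ and $R_n^2\ge Lq$.

We prove by induction that $\max_i\|\hat\theta_i-\theta_i\|\le\Delta$. This holds initially. If it holds at the start of a round, all vectors in (3) have norm at most one. Their copies have covariance at most $(L/\Delta^2)I\preceq I/q$. Given the earlier rounds, Theorem 1 thus applies to each $S$.

**Step 2.** Fix a cube. We exhibit an $S$ for which all its observations belong to $I_S$ and are dense.

Let $\phi(x)\in\mathbb R^p$ list the monomials of degree at most $\beta_0$. Among the $\phi(X_i)$ from this cube, choose a basis $\phi(X_{i_l})$ of their span with maximal volume. By Cramer's rule, $\phi(X_i)=\sum_lc_{il}\phi(X_{i_l})$ with $|c_{il}|\le1$. Consequently
$$\Big\|\theta_i-\sum_lc_{il}\hat\theta_{i_l}\Big\|\le(p+1)\rho+p\Delta\le(2p+1)\Delta.$$
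Let $S$ be the span of the $\hat\theta_{i_l}$, repeating indices if needed. Every observation in the cube then lies in $I_S$.

The polynomial $g=(I-P_S)\pi$ has norm at most $(2p+2)\Delta$ at these observations. Let $G$ be the supremum of $\|g\|$ on the cube. Apply the equivalence of norms for polynomials of fixed degree to each scalar projection of $g$, after rescaling the cube. This shows that $g$ varies by at most $C_2G/M$ on a subcube, where $C_2=C_2(\beta,d)$.

Take $M\ge4C_2/\gamma$. Every subcube contains an observation, so $G\le(2p+2)\Delta+G/2$. Hence, for $X_i,X_j$ in the same subcube,
$$\|v_i-v_j\|\le\frac{2C_2}M+\frac{2\rho}{(2p+3)\Delta}\le\gamma.$$
Every observation in the cube is therefore dense. Theorem 1 gives
$$\operatorname{dist}(\theta_i,S+U_{i,S})\le\eta(2p+3)\Delta=\Delta/4. \tag{A.6}$$

**Step 3.** Fix $i$. Let $W^*$ be the subspace in (A.6), and let $\theta^*=P_{W^*}\theta_i$. Let $\zeta$ be the noise in the last copy of the round. Put $Z=\max_W\|P_{W+W^*}\zeta\|$, where $W$ ranges over the at most $n^p$ candidate subspaces for $i$. These are independent of $\zeta$ and have dimension at most $p+4q$. By (A.1), with failure probability at most $n^{-8}$,
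$$Z\le C\sqrt{Lq\log n}\le\Delta/8,$$
provided that $C_1$ is large. The new estimate is at least as close to the copy as $\theta^*$ is, so
$$\|\hat\theta_i-\theta_i\|^2-\|\theta^*-\theta_i\|^2\le2\langle\zeta,\hat\theta_i-\theta^*\rangle\le2Z\big(\|\hat\theta_i-\theta_i\|+\|\theta^*-\theta_i\|\big).$$
Thus $\|\hat\theta_i-\theta_i\|\le\Delta/4+2Z\le\Delta/2$, which completes the induction.

**Step 4.** There are at most $\log n$ rounds. They use at most $(n^{2/m}+1)\log n\le L$ copies, and each takes time $n^{O(m+p)}$. We need Theorem 1 to succeed for only one $S$ per cube and round. The total failure probability is therefore at most $n^{-2}$.

On termination the error is below $R_n$. Since $H^{-2\beta}\asymp k/N\asymp N^{-\omega}$,
$$R_n^2/J\le Cn^{6/m}(\log n)\,\psi_n\le Cn^\delta\psi_n.$$
Clipping does not increase the error, which proves (i). It also bounds the loss by 4 on the failure event, which proves (ii). **Q.E.D.**

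## B Proofs of the Lower Bounds

### B.1 Two Priors

Let the factors be uniform, and divide $[0,1]^d$ into $K=H^d$ cubes, with $H$ chosen below. Fix a nonzero smooth function $\varphi$ with $|\varphi|\le1$ that is supported inside the unit cube and is odd about its center.

Let $U$ be a random $\nu\times K$ matrix with columns $U_a$, and let $\mathsf A:\mathbb R^\nu\to\mathbb R^J$ be an isometry. For $x$ in cube $a$, with rescaled position $t\in[0,1]^d$, put
$$f(x)=R\,\varphi(t)\,\mathsf AU_a.$$

- *Prior I.* Here $\nu=J$, $\mathsf A=I$, and the entries of $U$ are iid uniform on $\{\pm J^{-1/2}\}$.
- *Prior II.* Here $\nu=K\le J$ and $U$ is Haar orthogonal. The map $\mathsf A$ repeats each coordinate $\lfloor J/K\rfloor$ times, rescales, and pads with zeros.

By scaling, Assumption 2 holds whenever
$$R\max_{j,a}|(\mathsf AU)_{ja}|\le cK^{-\beta/d}. \tag{B.1}$$

We have $\theta_i=\mathsf A\vartheta_i$ with $\vartheta_i=R\xi_iU_{a_i}$. The labels $a_i$ are uniform, the $\xi_i$ are symmetric and bounded by one, and all of these are independent of each other and of $U$. Averaging an estimator over the noise orthogonal to the range of $\mathsf A$, and then applying $\mathsf A'$, increases neither its degree nor its risk. It thus suffices to consider estimation of the $\vartheta_i$ in standard Gaussian noise.

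**Proof of Lemma 1.** The possible matrices $(f_j(x_i))$ have an entrywise $\epsilon$-net of log-cardinality at most $C(J\epsilon^{-d/\beta}+n\log(1/\epsilon))$. To see this, cover each $f_j$ and each $x_i$. Least squares over a finite net $\mathcal G$ has risk at most $C(\epsilon^2+\log|\mathcal G|/(nJ))$. Taking $\epsilon^2=n^{-\omega}$ gives the upper bound.

For the lower bound, first take $f_j(x)=x_1$ for all $j$. We must then estimate a uniform variable in noise of variance $1/J$, and the Bayes risk is at least $c/J$.

Next take Prior I with $K\asymp n^{1-\omega}$ and $R^2=c_1JK/n$, and reveal the factors. The sign of $U_{ja}$ is observed with signal-to-noise ratio $S_a=R^2J^{-1}\sum_{i:a_i=a}\xi_i^2$. With $g$ standard Gaussian, its contribution to the total Bayes error is
$$S_a\big(1-E_g\tanh(S_a+\sqrt{S_a}\,g)\big)\ge S_a-S_a^2.$$
We have $ES_a=c_1E\xi_1^2$ and $ES_a^2\le2c_1^2$. For small $c_1$, (B.1) holds and the risk is at least $cK/n\asymp n^{-\omega}$. **Q.E.D.**

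### B.2 Cumulant Bounds

We use Theorem 2.2 of Schramm and Wein (2022). Suppose that a random array $\vartheta$ is observed in independent standard Gaussian noise, and let $x$ be one of its entries. Every polynomial $\hat x$ of degree at most $D$ satisfies
$$E(\hat x-x)^2\ge Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!. \tag{B.2}$$
Here $\kappa_\alpha$ is the joint cumulant of $x$ and the entries of $\vartheta$ listed by the multi-index $\alpha$.

**Lemma B.1.** Under either prior, the joint cumulant of $\ell$ entries of $U$ lying in $c_*$ distinct columns has absolute value at most $\ell^{C\ell}\nu^{-\ell/2}K^{1-c_*}$.

**Proof of Lemma B.1.** A joint cumulant of $\ell$ variables bounded by one is at most $\ell^{2\ell}$ in absolute value, by the moment formula. Under Prior I the cumulant vanishes unless all entries coincide, and the claim follows.

Under Prior II, sign symmetry makes the cumulant vanish unless each column occurs an even number of times. In that case $c_*\le\ell/2$. So it suffices to prove $\bar\kappa_\ell\le\ell^{C\ell}K^{1-\ell}$, where $\bar\kappa_\ell$ is the largest absolute cumulant of order $\ell$. For $\ell>K/2$ this follows from the crude bound above. Also $\bar\kappa_1=0$ and $\bar\kappa_2=1/K$.

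Rotation invariance gives $E\,\mathcal D_{jl}F=0$ for smooth $F$, where $\mathcal D_{jl}=\sum_b(U_{lb}\partial_{jb}-U_{jb}\partial_{lb})$. Apply this to $U_{la}F$, sum over $l$, and use $U'U=I$ to obtain
$$(K-1)E[U_{ja}F]=E\Big[\partial_{ja}F-\sum_{l,b}U_{la}U_{jb}\,\partial_{lb}F\Big].$$
With $F=e^{\langle T,U\rangle}$ and $\Psi(T)=\log EF$, this reads
$$(K-1)\,\partial_{ja}\Psi=T_{ja}-\sum_{l,b}T_{lb}\big(\partial_{la}\partial_{jb}\Psi+\partial_{la}\Psi\,\partial_{jb}\Psi\big).$$
For $3\le\ell\le K/2$, differentiating $\ell-1$ times at zero gives
$$(K-\ell)\,\bar\kappa_\ell\le(\ell-1)\sum_{i=1}^{\ell-1}\binom{\ell-2}{i-1}\bar\kappa_i\,\bar\kappa_{\ell-i}.$$
Write $\bar\kappa_\ell=(\ell-1)!\,K^{1-\ell}y_\ell$. Then $y_\ell\le2\sum_{i=1}^{\ell-1}y_iy_{\ell-i}$, and comparison with the Catalan recursion gives $y_\ell\le8^\ell$. **Q.E.D.**

**Lemma B.2.** Let $\kappa$ be the joint cumulant of $\vartheta_{i_1j_1},\dots,\vartheta_{i_\ell j_\ell}$, involving $v$ distinct observations.

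(i) $\kappa=0$ unless each observation index and each coordinate index occurs an even number of times.

(ii) Under Prior II with $v\ge2$, $\kappa=0$ unless each of these observations occurs at least four times.

(iii) $|\kappa|\le\ell^{C\ell}(R^2/\nu)^{\ell/2}K^{1-v}$.

**Proof of Lemma B.2.** (i) The law of $\vartheta$ is invariant under changing the sign of one observation or of one coordinate.

(ii) The law of total cumulance (Brillinger, 1969) states that
$$\kappa=\sum_{\mathcal P}\kappa\big(\kappa(B\mid U):B\in\mathcal P\big), \tag{B.3}$$
where $\mathcal P$ ranges over partitions of the $\ell$ positions and $\kappa(B\mid U)$ is the conditional cumulant of block $B$. Observations are conditionally independent and symmetric. Hence each contributing block has even size and lies within one observation. In particular $|\mathcal P|\ge v$.

Under Prior II, $UU'=I$, so the conditional cumulant of a block of size two is constant. A joint cumulant with at least two arguments vanishes if one of them is constant. This proves (ii).

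(iii) Fix a contributing $\mathcal P$, and expand each conditional cumulant in conditional moments. This splits the blocks into groups, say $w$ groups in total. A group $G$ contributes the factor
$$R^{|G|}\,E\xi_1^{|G|}\cdot\frac1K\sum_{a=1}^K\prod_{t\in G}U_{j_ta}.$$
Fix a column label for each group, with $h$ distinct labels overall. There are at most $\ell^\ell K^h$ such labelings, and each carries weight at most $R^\ell K^{-w}$.

What remains is a joint cumulant of monomials in $U$, one for each block of $\mathcal P$. By the formula of Leonov and Shiryaev (1959), it equals
$$\sum_{\mathcal Q}\prod_{T\in\mathcal Q}\kappa(\text{entries of }U\text{ at the positions in }T),$$
where $\mathcal Q$ ranges over the partitions which, together with $\mathcal P$, connect all positions.

Let $c_T$ be the number of distinct labels in $T$. The blocks of $\mathcal P$ and $\mathcal Q$ connect all $h$ labels. A block of $\mathcal P$ with $w_B$ groups contains at most $w_B$ labels. Therefore
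$$h-1\le(w-|\mathcal P|)+\sum_{T\in\mathcal Q}(c_T-1).$$
By Lemma B.1, the total exponent of $K$ is at most
$$h-w-\sum_T(c_T-1)\le1-|\mathcal P|\le1-v,$$
and the power of $\nu$ is $\nu^{-\ell/2}$. The numbers of partitions and all coefficients are bounded by $\ell^{C\ell}$. **Q.E.D.**

### B.3 Proof of Theorem 3

**Step 1.** Take $x=\vartheta_{11}$, so that $Ex^2=E\xi_1^2\,R^2/\nu$. By Lemma B.2(i), at most $\ell^{2\ell}n^{v-1}\nu^{\ell/2-1}$ multi-indices give a nonzero cumulant of order $\ell$ on $v$ observations. By Lemma B.2(iii), they contribute at most
$$\ell^{C\ell}\,\nu^{-1}(R^4/\nu)^{\ell/2}(n/K^2)^{v-1}$$
to the sum in (B.2).

Under Prior I we have $v-1\le\ell/2-1$. Under Prior II, Lemma B.2(ii) gives $v-1\le(\ell/2-1)/2$. Accordingly, set
$$\Gamma=\max(1,n/K^2)\ \text{ under Prior I},\qquad\Gamma=\max(1,\sqrt n/K)\ \text{ under Prior II}.$$
Let $\Lambda=(D+1)^C$ with $C$ large, and suppose that
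$$R^2\le c_1\Lambda^{-1}\sqrt{\nu/\Gamma}. \tag{B.4}$$
For small $c_1$, summing over even $\ell\le D+1$ yields
$$\sum_{|\alpha|\le D}\kappa_\alpha^2\le\frac{\Lambda R^4}{\nu^2}\sum_{t\ge0}\Big(\frac{\Lambda R^4\Gamma}\nu\Big)^t\le\frac{2c_1R^2}{\nu}\le\frac{Ex^2}8. \tag{B.5}$$
By (B.2) and symmetry, the Bayes risk of any estimator of degree $D$ is at least $cR^2/J$.

**Step 2.** Use Prior I with $H=\lceil(nJ)^{1/(2(2\beta+d))}\rceil$ and equality in (B.4). Then
$$R^2/J=c_1\Lambda^{-1}\min\{J^{-1/2},K/\sqrt{nJ}\}.$$
Since $K/\sqrt{nJ}\asymp K^{-2\beta/d}\asymp(nJ)^{-\omega/2}$, condition (B.1) holds for small $c_1$. We obtain
$$\mathcal R(\hat\theta)\ge c\Lambda^{-1}\min\{J^{-1/2},(nJ)^{-\omega/2}\}. \tag{B.6}$$

**Step 3.** Suppose that $J^2<n\le J^{8\beta/d}$. Use Prior II with $H=\lfloor(Jn^{1/4})^{1/(2\beta+d)}\rfloor$, so that $K\le J\le\sqrt n$. Put
$$t^2=C_3D\log n,\qquad R^2=\frac{c_1K}{\Lambda t^2n^{1/4}}.$$
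Then (B.4) holds.

Let $\mathcal A$ be the event $\max|U_{ja}|\le t/\sqrt K$. The spherical tail bound gives $P(\mathcal A^c)\le2K^2e^{-t^2/2}$. On $\mathcal A$, the entries of $\mathsf AU$ are bounded by $t\sqrt{2/J}$. Since $K/(Jn^{1/4})\asymp K^{-2\beta/d}$, condition (B.1) holds there. We therefore condition the prior on $\mathcal A$.

By exchangeability of the rows of $U$, conditioning leaves $Ex^2$ unchanged. All entries of $\vartheta$ are bounded by $R\le\sqrt n$, so each cumulant of order $\ell$ changes by at most $\ell^{C\ell}R^\ell P(\mathcal A^c)$. There are at most $(nJ+1)^D$ multi-indices. The sum of the squared changes is thus at most $R^2n^{CD}P(\mathcal A^c)^2$, which is below $R^2n^{-2}$ for large $C_3$.

Together with (B.5), the sum in (B.2) remains below $Ex^2/2$. Hence
$$\mathcal R(\hat\theta)\ge\frac{c\,(Jn^{1/4})^{-\omega}}{\Lambda D\log n}. \tag{B.7}$$

**Step 4.** Three cases cover the hypothesis.

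- If $n\le J^2$, then $N_n=\sqrt{nJ}$ and $\psi_n\le n^{-\omega}+J^{-1}+\min\{J^{-1/2},(nJ)^{-\omega/2}\}$. Lemma 1 and (B.6) give the result.
- If $J^2<n\le J^{8\beta/d}$, then $\psi_n\le(Jn^{1/4})^{-\omega}+J^{-1}$. Lemma 1 and (B.7) give the result.
- Otherwise $\beta\ge d/2$ and $N_n^{-\omega}\le J^{-2\beta/d}\le J^{-1}$, so Lemma 1 suffices. **Q.E.D.**
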